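# Strategyproof Electric Vehicle Charging without Payments under Solar Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers for Electric Vehicle (EV) charging rely on departure times declared by drivers, who can gain by misreporting them. We study how much energy can be delivered when truthful reporting must be a dominant strategy and no payments are used.

If the supply is known in advance, nothing is lost. Any causal policy, including a learned one, can be turned into a strategyproof policy that delivers at least as much energy in every time slot, and at least half of the offline optimum overall. This holds with individual rate limits and radial line limits.

Solar uncertainty changes the answer. Suppose the supply is only known to lie between $\phi$ and $1$ times a forecast. For one station limit, no individual rate limits, and demands that cannot be overstated, the optimal competitive ratio of a strategyproof policy is exactly $1-(1-\phi)/e$. With honest drivers it is $1$. With rate limits that also cannot be overstated, we attain the same ratio whenever the forecast is exact and the learned policy is optimal. For $\phi=0$ and arbitrary rate limits, no policy beats $1-1/e$ in the worst case, even if it knows every session in advance.

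## I. Introduction

A congested charging station does well by serving first the cars that will leave first. It learns departure times by asking the drivers. For example, the Model Predictive Control (MPC) scheduler of the Caltech Adaptive Charging Network uses departure times and energy demands entered in a mobile app [2], [3]. Li and Sun [1] combine this scheduler with a learned policy to handle Out-of-Distribution (OOD) data at solar-powered stations. They observe that the inputs are far from the truth, and name strategic behavior as one possible cause. Their analysis treats the input error as a bounded perturbation.

Strategic errors, however, are created by the scheduler itself. A policy that favors early departures rewards drivers who claim one. Payments that depend on the declared departure can remove this incentive, but a free or flat-rate station does not have them. The station could instead ignore all inputs and serve cars in a random order. That guarantees only a fraction $1-1/e$ of the optimal energy.

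Solar generation adds a further difficulty. A patient driver will let others go first only if she is sure to be served later. The station cannot promise her energy that may never be generated. This raises the question that we answer here:

*How much of the value of user inputs can a scheduler keep when drivers are strategic and the supply is uncertain?*

**Main Contributions.** We measure performance by the total energy delivered, in place of the quadratic cost of [1]. Our contributions are of two kinds.

*A strategyproof charging algorithm.* The algorithm, SP-Charging, promises each driver an amount of energy on arrival. It then projects the actions of an arbitrary policy onto the actions that keep all promises. When the supply is known, this removes every incentive to misreport and never lowers the energy delivered in any slot (Theorem IV.1). The guarantee holds instance by instance, so it survives any shift in the distribution of sessions.

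*The exact price of strategyproofness.* Let the supply lie between $\phi$ and $1$ times a forecast. For one station limit, no rate limits, and demands that cannot be overstated, SP-Charging has competitive ratio $1-(1-\phi)/e$. No strategyproof policy does better, even if it knows the distribution of sessions (Theorem IV.2). Theorems IV.3 and IV.4 treat rate limits. They give a guarantee that degrades with the forecast error, and show that for $\phi=0$ even perfect user inputs have no worst-case value.

**Related Literature.**

*1) Incentives in EV charging.* Most truthful charging and scheduling mechanisms use payments [4]–[7]. Commitments to arriving users appear in [5], [8], [9]. In particular, Azar et al. [9] convert schedulers into committed ones for jobs with values and sufficient slack, at a loss in competitive ratio. The model closest to ours is that of Gerding et al. [10], who study fairness, efficiency and incentives in online charging without money. Offline, it is well known that priority rules are truthful and efficient for preferences of this type [11], [12], and our promise rule is such a rule. We are not aware of an earlier lossless online conversion, or of a tight ratio in terms of supply uncertainty.

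*2) Online scheduling and matching.* Earliest Deadline First (EDF) is optimal without rate limits [13]. With rate limits, no causal policy is optimal on all instances [14], [15]. Random priority is the Ranking algorithm of Karp, Vazirani and Vazirani [16], and its ratio $1-1/e$ is known to extend to capacitated settings [17], [18]. Both of our main lower bounds adapt the triangular instance of [16].

*3) Learning-augmented scheduling.* Consistency and robustness were formalized in [19]. The algorithms of [1], [20] project a learned action onto a ball around a baseline action. We also use a projection, but onto a set determined by the promises.

**Nomenclature Table**

| Symbol | Meaning |
|---|---|
| $\alpha_j,\delta_j,\kappa_j,\rho_j$ | Arrival, departure, demand and rate limit of car $j$ |
| $\gamma_t,\overline\gamma_t$ | Actual and forecast supply in slot $t$ |
| $\phi$ | Fraction of the forecast that is guaranteed |
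| $b_t,\mathcal X_t$ | Allocation in slot $t$ and its feasible set |
| $g$ | Vector of outstanding promises |
| $J,J^\star$ | Delivered energy and its offline optimum |

**Notation and Conventions.** We write $x(S)=\sum_{j\in S}x_j$, $|x|=\sum_jx_j$ and $z^+=\max\{z,0\}$. Section II gives the model, Section III the algorithm, and Section IV the guarantees. Section V works through two examples. The theorems are proved in the Appendix.

## II. Problem Formulation

### A. Charging Model

There are $T$ time slots. Car $j$ is present during the window $W_j=\{\alpha_j,\dots,\delta_j\}$. It needs energy $\kappa_j$ and can draw at most $\rho_j\in(0,\infty]$ per slot. Energy is divisible. The station has supply $\gamma_t$ in slot $t$, from the grid and solar panels together. The feasible allocations in that slot are

$$
\mathcal X_t=\{b\ge0:\ |b|\le\gamma_t,\ \ b_j\le\rho_j\text{ if }t\in W_j,\ \ b_j=0\text{ if }t\notin W_j\}. \tag{1}
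$$

A schedule is a sequence $b_t\in\mathcal X_t$ with $\sum_tb_{tj}\le\kappa_j$ for all $j$. It delivers $J=\sum_t|b_t|$. The maximum over all schedules is $J^\star$.

In Theorem IV.1 only, we also allow *radial line limits*. These are further constraints $b(S)\le\gamma_{t,S}$, where any two of the sets $S$ are disjoint or nested. The sets to which a car belongs are public.

A policy is *causal* if it learns of each session when the driver registers, and learns $\gamma_t$ at the start of slot $t$. It may use randomness and any trained model.

### B. Strategic User Inputs

A driver may register in any slot $\alpha_j'\ge\alpha_j$ and declare any $\delta_j',\kappa_j',\rho_j'$. Registrations in the same slot are processed in a fixed order. The policy produces a schedule for the declared sessions. The driver's utility is the energy that her car actually takes:

$$
U_j=\min\Big\{\kappa_j,\ \sum_{t\in W_j}\min\{\rho_j,b_{tj}\}\Big\}.
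$$

**Definition II.1.** A policy is *strategyproof* if registering on arrival and reporting truthfully maximizes $U_j$. This must hold for all reports of the other drivers, all admissible supply paths, and all outcomes of the policy's randomness.

Requiring this for every supply path is natural under distribution shift, since a driver's belief about the weather need not match the training data.

### C. Model Assumptions

**Assumption 1.** A forecast $(\overline\gamma_t)$ and a number $\phi\in[0,1]$ are known in advance, and the admissible supply paths are those with $\phi\overline\gamma_t\le\gamma_t\le\overline\gamma_t$ for all $t$.

For example, a grid connection of size $G$ with solar output between $0$ and $S$ has $\overline\gamma_t=G+S$ and $\phi=G/(G+S)$.

The next two assumptions are used only where stated.

**Assumption 2.** Demands and rate limits cannot be overstated: $\kappa_j'\le\kappa_j$ and $\rho_j'\le\rho_j$.

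This holds if they are read from the vehicle. Departure times remain unverifiable in both directions.

**Assumption 3.** There are no individual rate limits: $\rho_j=\rho'_j=\infty$.

### D. Scheduling Baseline: Earliest Deadline First

In each slot, EDF serves the cars that are present in order of departure, giving each as much as possible. Under Assumption 3 and truthful reports, it delivers $J^\star$ on every instance [13]. A short proof is included in Appendix C. Any loss in that setting is therefore caused by incentives alone.

## III. A Strategyproof EV Charging Algorithm

A *request* consists of a window, a demand and a rate limit. The algorithm combines two procedures for serving requests.

### A. Promise and Projection

The first procedure needs all limits to be known in advance. Let

$$
\mathcal X_{\ge t}=\mathcal X_t+\dots+\mathcal X_T,\qquad \mathcal X_{\ge T+1}=\{0\},
$$

where the sets are restricted to the requests submitted so far. Thus $\mathcal X_{\ge t}$ contains the energy vectors that can still be delivered.

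The procedure takes advice from an arbitrary causal policy $\pi$. It simulates $\pi$ on the submitted requests as if $\pi$ were in control, and obtains an allocation $\widetilde b_t$ in each slot.

> **Procedure 1: Promise-and-Project (slot $t$)**
>
> 1. For each new request $j$ in turn, append to $g$ the promise
> $$g_j=\max\{z\in[0,\kappa_j]:(g,z)\in\mathcal X_{\ge t}\}. \tag{2}$$
> 2. Obtain $\widetilde b_t$ from the simulation of $\pi$.
> 3. Allocate
> $$b_t=\arg\min\big\{\|b-\widetilde b_t\|_2:\ b\in\mathcal X_t,\ g-b\in\mathcal X_{\ge t+1}\big\}. \tag{3}$$
> 4. Set $g\leftarrow g-b_t$.

With the future allocations as auxiliary variables, (2) is a linear program and (3) is a convex quadratic program, both of polynomial size.

### B. Random Priority

The second procedure needs no knowledge of future supply.

> **Procedure 2: Random-Priority (slot $t$)**
>
> 1. Give each new request an independent rank, uniform on $[0,1]$.
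> 2. Go through the requests whose windows contain $t$ in increasing rank. Give each as much as its rate limit, its remaining demand and the remaining supply allow.

### C. Scheduling Policy Description

Each declared session is split in two. Its *firm request* has demand $\phi\kappa_j$ and rate limit $\phi\rho_j$. Its *flexible request* has demand $(1-\phi)\kappa_j$ and rate limit $(1-\phi)\rho_j$. Both have the declared window.

> **Algorithm 1: SP-Charging**
>
> Run Procedure 1 with station limits $\phi\overline\gamma_t$. In each slot $t$:
>
> 1. Submit the firm requests of the newly registered sessions.
> 2. *Adaptive version:* submit a *shortfall request* with window $\{t\}$ and demand $\phi(\overline\gamma_t-\gamma_t)$, and let $q_t$ be its promise. *Static version:* set $q_t=0$.
> 3. Compute the firm allocations by (3).
> 4. Run Procedure 2 on the flexible requests, with supply $\widehat\gamma_t=\gamma_t-\phi\overline\gamma_t+q_t$.
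> 5. Give each car the sum of its two allocations.

The adaptive version takes its advice from EDF, run on the firm and shortfall requests. The static version simulates a given policy $\pi$ on the declared sessions under the forecast supply, and multiplies its allocations by $\phi$.

The shortfall request belongs to no car. It returns capacity to the flexible requests on cloudy days, provided that no promise is endangered. The firm requests use at most $\phi\overline\gamma_t-q_t$, and $\widehat\gamma_t\ge0$, so the total allocation is feasible.

## IV. Theoretical Guarantees

**Definition IV.1.** A policy is *$c$-competitive* if, under truthful reports, $\mathbb E[J]\ge cJ^\star$ for all sessions, forecasts and admissible supply paths.

We begin with known supply. For $\phi=1$, Algorithm 1 reduces to Procedure 1.

**Theorem IV.1.** *Suppose the supply and any radial line limits are known in advance. Allow arbitrary rate limits, and all the reports of Section II-B. For every causal policy $\pi$, Procedure 1 has the following properties.*

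1. *It delivers every promise and is strategyproof.*
2. *(Consistency) Under truthful reports, $|b_t|\ge|\widetilde b_t|$ in every slot.*
3. *(Robustness) Under truthful reports, $J\ge J^\star/2$.*

Hence, with known supply, strategyproofness changes neither the best competitive ratio nor the best expected energy under any distribution of sessions. The policy $\pi$ can be MPC, a neural policy, or a combination of the two. What may change is which cars receive the energy, since promises favor earlier arrivals.

Our main result determines the loss when the supply is uncertain.

**Theorem IV.2.** *Let Assumptions 1–3 hold, and put*

$$
c(\phi)=1-\frac{1-\phi}{e}.
$$

1. *The adaptive version of SP-Charging is strategyproof and $c(\phi)$-competitive.*
2. *For every $\eta>0$ there are a forecast and a distribution of sessions with the following property. Consider any causal policy such that, on each admissible supply path, no driver gains in expectation by declaring an earlier departure. On the path $\gamma=\overline\gamma$, this policy has $\mathbb E[J]\le(c(\phi)+\eta)\,\mathbb E[J^\star]$.*

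*In particular, $c(\phi)$ is the optimal competitive ratio of strategyproof policies.*

In part 2, all cars arrive together with equal demands, and the policy may know the distribution. The driver's expectation is over the other sessions and the policy's randomness, so the incentive requirement is weaker than Definition II.1. The loss occurs on a day when the forecast is exactly right. It is caused by the possibility of a cloudy day, and more training data cannot remove it while that possibility remains.

The main difficulty in part 1 is that a driver's report affects $q_t$, and therefore the supply available to her own flexible request. We show that any flexible energy she gains in this way costs her at least as much firm energy.

We now allow rate limits together with uncertain supply. Let $J_\pi$ be the energy that $\pi$ delivers under the forecast supply, and let $\varepsilon=\sum_t(\overline\gamma_t-\gamma_t)$ be the forecast error.

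**Theorem IV.3.** *Let Assumptions 1 and 2 hold, with arbitrary rate limits. For every causal policy $\pi$, the static version of SP-Charging is strategyproof, and*

$$
\mathbb E[J]\ \ge\ \phi\max\Big\{\mathbb E[J_\pi],\frac{J^\star}{2}\Big\}+\Big(1-\frac1e\Big)\big((1-\phi)J^\star-\phi\varepsilon\big)^+ .
$$

If $\varepsilon=0$ and $\pi$ is optimal on the instance, the right side equals $c(\phi)J^\star$. Part 2 of Theorem IV.2 shows that this consistency cannot be improved.

Finally, when no supply is guaranteed, rate limits can make even honest inputs useless.

**Theorem IV.4.** *Let $\phi=0$ and allow arbitrary rate limits. No causal policy is $c$-competitive for any $c>1-1/e$, even if it is given all true sessions before the first slot. Procedure 2 is strategyproof and attains $1-1/e$.*

The lower bound uses rate limits of very different magnitudes. It does not apply to a fleet with a common rate limit.

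## V. Case Studies

Both examples are analytical. We report no experiments.

### A. A Sunny and a Cloudy Afternoon

Take two slots, $\overline\gamma=(1,1)$ and $\phi=1/2$. Two cars arrive in slot 1 with unit demands and no rate limits. Car 1 leaves after slot 1 and car 2 after slot 2. Suppose EDF breaks ties in favor of car 2.

If $\gamma=(1,1/2)$, EDF gives car 2 only $1/2$. By declaring that it leaves after slot 1, car 2 receives $1$. The total then falls from $3/2$ to $1$.

SP-Charging promises $1/2$ to each car and gives the other half of slot 1 to the car of lower rank. It delivers the optimal $3/2$ on the cloudy day. On the sunny day $\gamma=(1,1)$, it delivers $7/4$ in expectation, against the optimal $2$.

### B. A Common Weather Forecast

A loss proportional to $1-\phi$ remains even if drivers share the station's probabilistic weather model.

**Proposition V.1.** *Let $\gamma_1=N$, and let $\gamma_2$ be $N$ or $\phi N$ with equal probability. Let $2N$ cars arrive in slot 1, with unit demands, no rate limits, and independent uniform departures in $\{1,2\}$. If truthful reporting is a Bayes–Nash equilibrium of a causal policy, then $\mathbb E[J]\le(1-(1-\phi)/12+o(1))\,\mathbb E[J^\star]$ as $N\to\infty$.*

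*Proof.* Let $y$ be the expected energy of a car that leaves early, averaged over cars. By causality it does not depend on $\gamma_2$. A car that leaves late gets at most $1$ on the sunny day. On the cloudy day it gets on average at most $1+\phi-y$.

Since it could declare an early departure, $2y\le2+\phi-y$. Thus $y\le1-(1-\phi)/3$, and

$$
\mathbb E[J]\le\tfrac N2\big[(1+\phi)+(1+y)\big]\le\tfrac N2\big[3+\phi-(1-\phi)/3\big].
$$

Serving each car in its last slot gives $\mathbb E[J^\star]\ge(N-\sqrt N)(3+\phi)/2$. The claim follows from $3+\phi\le4$. ∎

## VI. Concluding Remarks

With known supply, any charging policy can be made strategyproof without losing energy. With uncertain supply, and under Assumptions 2 and 3, the unavoidable loss is exactly $(1-\phi)/e$. So the guaranteed share of the supply determines how much a station can gain from self-reported departures.

Several questions remain open. For $0<\phi<1$, we do not know the optimal ratio when demands can be overstated, or when rate limits and forecast errors are both present. We also do not know the exact loss under a common weather model. Our model omits the ramp dynamics of [1] and three-phase constraints.

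## Appendix

### A. Proof of Theorem IV.1

A *polymatroid* is a set $\{x\ge0:x(S)\le f(S)\text{ for all }S\}$, where $f$ is nondecreasing and submodular with $f(\emptyset)=0$. A set $S$ is *tight* for $x$ if $x(S)=f(S)$. We use the following standard facts [21, Ch. 44].

- **(P1)** Upper limits on a family of disjoint or nested sets that covers all coordinates define a polymatroid.
- **(P2)** A sum of polymatroids is the polymatroid of the sum of their functions.
- **(P3)** Each point has a largest tight set. A coordinate can be increased within the polymatroid if and only if it is outside that set.
- **(P4)** For fixed upper bounds $h$, the maximum of $x(S)$ over points $x\le h$ of a polymatroid is a submodular function of $S$.

By (P1), $\mathcal X_t$ is a polymatroid, with function $f_t$. By (P2), $\mathcal X_{\ge t}$ has function $f_{\ge t}=\sum_{\tau\ge t}f_\tau$.

*Step 1. Promises are kept.* Rule (2) preserves $g\in\mathcal X_{\ge t}$. So (3) is feasible, and afterwards $g\in\mathcal X_{\ge t+1}$. At the end $g=0$. Each request therefore receives exactly its promise, within its declared window.

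*Step 2. Incentives.* Fix car $j$, and consider the requests that precede it when it is truthful. Their promises, and all allocations before slot $\alpha_j$, do not depend on its report. Those promises are kept whatever it reports.

Under any report, take the allocations to these earlier requests from slot $\alpha_j$ on, and add the energy that car $j$ actually takes. This is a feasible plan for the true window, rate limit and demand of $j$. So $U_j$ is feasible in the truthful problem (2), and is at most the truthful promise.

*Step 3. Consistency.* Let $g$ be the promise vector after the registrations of slot $t$. Let $Z_t$ be its largest tight set in $\mathcal X_{\ge t}$. We have

$$
f_t(Z_t)+f_{\ge t+1}(Z_t)=g(Z_t)=b_t(Z_t)+(g-b_t)(Z_t).
$$

Each term on the right is at most the corresponding term on the left, so both are equalities. In particular,

$$
b_t(Z_t)=f_t(Z_t),\qquad Z_t\subseteq Z_{t+1}. \tag{4}
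$$

We claim that every submitted request $j\notin Z_t$ satisfies

$$
g_j\ \ge\ \kappa_j-\sum_{\tau<t}\widetilde b_{\tau j}. \tag{5}
$$

A new request is either promised $\kappa_j$ or, by (P3), belongs to a tight set. So (5) holds at submission.

For the induction step, take a request $j\notin Z_{t+1}$ submitted by slot $t$. By (4), $j\notin Z_t$. Also $j$ is in no tight set of $g-b_t$ in $\mathcal X_{\ge t+1}$. If $b_{tj}>\widetilde b_{tj}$, lowering $b_{tj}$ slightly would then be feasible in (3) and would reduce the objective. Hence $b_{tj}\le\widetilde b_{tj}$, and (5) carries over to slot $t+1$.

Now let $S$ be the largest tight set of $b_t$ in $\mathcal X_t$. By (4) it contains $Z_t$. Suppose that $j\notin S$ and $b_{tj}<\widetilde b_{tj}$. By (5), $g_j\ge\widetilde b_{tj}>b_{tj}$. Raising $b_{tj}$ slightly keeps $b_t$ in $\mathcal X_t$ by (P3). It also keeps $g-b_t$ in $\mathcal X_{\ge t+1}$, and it reduces the objective. This is a contradiction.

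Thus $b_{tj}\ge\widetilde b_{tj}$ outside $S$, while $b_t(S)=f_t(S)\ge\widetilde b_t(S)$. Summing gives $|b_t|\ge|\widetilde b_t|$.

*Step 4. Robustness.* A car promised less than its demand belongs to $Z_t$ from its arrival on. An optimal schedule gives all such cars at most $\sum_tf_t(Z_t)$, which is at most $J$ by (4). Procedure 1 fills every other car, so the optimal schedule gives the other cars at most $J$ as well. Hence $J^\star\le2J$. ∎

### B. Properties of Random Priority

Part (c) of the next lemma is the known guarantee of Ranking [16]–[18]. We include a proof for our setting.

**Lemma 1.** *Run Procedure 2 with a supply path $\widehat\gamma$ that is independent of the ranks. Let $L_t$ be the energy left in slot $t$ by the requests ranked before $j$.*

*(a) The values $L_t$ do not depend on request $j$, and $j$ receives $\min\{\kappa_j,\sum_{t\in W_j}\min\{\rho_j,L_t\}\}$.*

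*(b) Suppose the supplies in slots $t\le\tau$ are raised by a total of $\Delta$. Then no $L_t$ with $t\le\tau$ decreases, and $\sum_{t\le\tau}L_t$ increases by at most $\Delta$.*

*(c) The expected energy delivered is at least $1-1/e$ times the offline optimum.*

*Proof.* Part (a) follows from the definition.

For (b), consider one request with demand $\kappa$ and rate limit $\rho$, facing available energies $(v_t)$. Its cumulative intake up to any slot is nondecreasing in $v$, so its remaining demand $k_t$ is nonincreasing in $v$. In a slot of its window it leaves $\max\{0,v_t-\rho,v_t-k_t\}$, which is nondecreasing in $v$. Since its intake does not fall, the total it leaves rises by no more than the total available. Apply this to the requests in rank order.

For (c), let $b^\star$ be an optimal schedule, with value $O$, and omit slots with zero supply. Let $G(y)$ be the expected energy of requests with rank below $y$. Let $L_t(y)$ be what these requests leave in slot $t$.

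By the monotonicity just proved, deleting request $j$ can only increase $L_t(y)$. Also $\min\{b^\star_{tj},L\}\ge b^\star_{tj}L/\widehat\gamma_t$ for $0\le L\le\widehat\gamma_t$. So, given that $j$ has rank $y$, its expected energy is at least $\sum_tb^\star_{tj}\,\mathbb E[L_t(y)]/\widehat\gamma_t$. Summing over $j$ gives, for almost every $y$,

$$
G'(y)\ge\sum_t\frac{|b^\star_t|}{\widehat\gamma_t}\,\mathbb E[L_t(y)]\ge O-\sum_t\big(\widehat\gamma_t-\mathbb E[L_t(y)]\big)=O-G(y).
$$

Since $G(0)=0$, we obtain $G(1)\ge(1-1/e)O$. ∎

### C. Proof of Theorem IV.2, Part 1

For a list $S$ of requests, let $r(S)$ be the most energy that can be delivered to them offline under the limits $\phi\overline\gamma_t$.

*Step 1. Promises are marginal values.* We first recall why EDF is optimal. Among optimal schedules, choose one whose first-slot allocation, listed in EDF order, is lexicographically largest. Suppose it differs from EDF, and let $j$ be the first request that gets less than under EDF.

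Then the first slot has spare energy or serves a request $k$ later in the order. Move a little of this energy to $j$. If that overfills $j$, withdraw the same amount from a later slot of $j$. If the energy came from $k$, give the withdrawn amount to $k$, which is still present. The total does not fall, which contradicts the choice of schedule. Induction on the slots proves optimality.

By Theorem IV.1, the promises of Procedure 1 with EDF advice therefore sum to $r(S)$ on every list $S$. Truncating a list does not change the earlier promises. Hence a request $i$ submitted after the list $S$ is promised

$$
r(S+i)-r(S). \tag{6}
$$

*Step 2. Energy delivered.* Let $s_t=\phi(\overline\gamma_t-\gamma_t)-q_t\ge0$ be the unmet shortfall request, and let $s=\sum_ts_t$.

An optimal schedule scaled by $\phi$ uses at most $\phi\gamma_t$ in slot $t$, which leaves room for the whole shortfall request. So all promises sum to at least $\phi J^\star+\sum_t\phi(\overline\gamma_t-\gamma_t)$. After subtracting $\sum_tq_t$, the firm requests receive at least $\phi J^\star+s$.

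The flexible supply is $\widehat\gamma_t=(1-\phi)\gamma_t-s_t$, which does not depend on the ranks. The offline optimum for the flexible requests is thus at least $(1-\phi)J^\star-s$. By Lemma 1(c),

$$
\mathbb E[J]\ge\phi J^\star+s+\Big(1-\frac1e\Big)\big((1-\phi)J^\star-s\big)\ge c(\phi)J^\star .
$$

*Step 3. The effect of one report.* Fix the supply path, the ranks, and the reports of all cars except $j$. Let $W=\{\alpha,\dots,\delta\}$ and $h=\phi\kappa_j$ describe its true firm request. A misreport has $W'=\{\alpha',\dots,\delta'\}$ and $h'$, with $\alpha'\ge\alpha$ and $h'\le h$. Put $\tau=\min\{\delta,\delta'\}$. Only slots $\alpha',\dots,\tau$ can benefit the misreporting driver, so assume $\alpha'\le\tau$.

Number all other firm and shortfall requests in order of submission. This list does not depend on her report. Let $S_i$ consist of the first $i$ requests, and let $p_i=r(S_i)-r(S_{i-1})$. For a window $V$, let $V^\infty$ be a request with window $V$ and unlimited demand, and define

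$$
A_i(V)=r(S_i+V^\infty)-r(S_i).
$$

These quantities have three properties.

- **(A1)** Adding a request with window $V$ and demand $z$ to $S_i$ raises $r$ by $\min\{z,A_i(V)\}$.
- **(A2)** $A_i(V)$ is nonincreasing in $i$.
- **(A3)** If request $i$ is the shortfall request of a slot in $V$, then $A_{i-1}(V)-A_i(V)=p_i$.

Property (A1) follows from the max-flow min-cut formula. It says that $r(S)$ is the minimum, over sets $N$ of slots, of the capacity of $N$ plus the demands of the requests whose windows are not contained in $N$. Property (A2) follows from (P4). For (A3), any energy given to request $i$ can be reassigned to $V^\infty$, so $r(S_i+V^\infty)=r(S_{i-1}+V^\infty)$.

Suppose her request comes right after $S_m$ when she is truthful, and right after $S_{m'}$ when she misreports. Then $m'\ge m$. Put

$$
u_i=\min\{h,A_i(W)\},\qquad u_i'=\min\{h',A_i(W')\}.
$$

Define $\lambda_i=u_{i-1}-u_i$ for $i>m$, and $\lambda_i=0$ otherwise. Define $\lambda'_i$ in the same way from $u'$ and $m'$. All these numbers are nonnegative by (A2).

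By (6) and (A1), her truthful promise is $u_m$. Request $i$ is promised $p_i-\lambda_i$ when she is truthful, and $p_i-\lambda_i'$ when she misreports. So the misreport raises the flexible supplies up to slot $\tau$ by a total of at most

$$
\Delta=\sum_i(\lambda_i-\lambda_i')^+,
$$

where $i$ ranges over the shortfall requests of slots $t\le\tau$.

*Step 4. No misreport is profitable.* Let $B$ be the firm energy that she receives within $W$ after misreporting. We claim that

$$
B+\Delta\le u_m. \tag{7}
$$

All promises are kept in that run. So for every $i$, the allocations to $S_i$, together with her energy $B$, form a schedule for $S_i+W^\infty$. The allocations to $S_i$ sum to $r(S_i)-\sum_{k\le i}\lambda_k'$. Therefore

$$
B\le A_i(W)+\sum_{k\le i}\lambda_k'. \tag{8}
$$

If $\Delta=0$, then (7) follows from $B\le h$ and (8) with $i=m$.

Otherwise, let $\ell$ be the last request that contributes to $\Delta$, so that $\lambda_\ell>\lambda_\ell'$. Then $\ell>m$ and $u_\ell<u_{\ell-1}\le h$. Hence $u_\ell=A_\ell(W)$.

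We show next that $\lambda_k'=0$ for all $k<\ell$. This is immediate if $\ell\le m'$. If $\ell>m'$, the slot of request $\ell$ lies in $W'$. Were $A_{\ell-1}(W')\le h'$, property (A3) would give $\lambda_\ell'=p_\ell$. But $p_\ell\ge\lambda_\ell$ because promises are nonnegative, and this contradicts $\lambda_\ell>\lambda'_\ell$. So $A_{\ell-1}(W')>h'$. By (A2), $u_k'=h'$ for all $k<\ell$, as required.

Now (8) with $i=\ell$ gives $B\le u_\ell+\lambda_\ell'$. Moreover,

$$
\Delta\le\sum_{k\le\ell}\lambda_k-\lambda_\ell'=u_m-u_\ell-\lambda_\ell'.
$$

Adding these two bounds proves (7).

Finally, her misreported flexible request has no larger demand, and its useful slots lie in $W$. By Lemma 1(a) and (b), it brings her at most $\Delta$ more than her truthful flexible request. By (7), her firm energy falls by at least $\Delta$. The misreport therefore does not increase $U_j$. ∎

### D. Proof of Theorem IV.2, Part 2

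*Step 1. The instance.* Let $\overline\gamma_t=N$ for all $t$. Let $NT$ cars arrive in slot 1 with unit demands, and with independent departures uniform on $\{1,\dots,T\}$. For $1\le s\le T$, let $\gamma^s$ be the path with supply $N$ through slot $s$ and $\phi N$ afterwards. Thus $\gamma^T=\overline\gamma$.

Let $y_d^s\in[0,1]$ be the expected energy of a car on path $\gamma^s$, conditional on its departure being $d$ and averaged over cars. Write $y_d=y_d^T$. The expected total energy on $\gamma^s$ is $N\sum_dy_d^s$.

*Step 2. Incentive constraints.* By causality, $y_d^s=y_d$ for $d\le s$. A driver with departure $d>s$ can declare $s$. Through slot $s$ she is then treated exactly like a driver whose departure is $s$. Hence $y_d^s\ge y_s$ for $d>s$. Comparing with the total supply on $\gamma^s$ gives

$$
\sum_{d\le s}y_d+(T-s)y_s\le s+\phi(T-s).
$$

Let $D_s=\sum_{d\le s}(1-y_d)$, with $D_0=0$. For $1\le s<T$, the last inequality rearranges to

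$$
\frac{D_s}{T-s}-\frac{D_{s-1}}{T-s+1}\ge\frac{1-\phi}{T-s+1}.
$$

Sum over $s=1,\dots,T-k$ with $k=\lceil T/e\rceil$. As $T\to\infty$,

$$
D_T\ge D_{T-k}\ge(1-\phi)\,k\sum_{i=k+1}^T\frac1i=(1-\phi)\Big(\frac1e-o(1)\Big)T .
$$

So on the forecast path, $\mathbb E[J]=N(T-D_T)\le(c(\phi)+o(1))NT$.

*Step 3. The optimum.* The number of cars leaving after a given slot has mean $N$ and variance at most $N$. Serving each car in its last slot gives $\mathbb E[J^\star]\ge T(N-\sqrt N)$. Taking $T$ and $N$ large completes the proof. ∎

### E. Proof of Theorem IV.3

In the static version, $\widehat\gamma$ does not depend on the reports, and the two procedures do not interact. By Assumption 2, neither request of a misreporting driver has a larger demand or rate limit than her truthful one. She gains no firm energy by Theorem IV.1, and no flexible energy by Lemma 1(a).

By Theorem IV.1, the firm requests receive at least $\phi J_\pi$. They also receive at least half of their offline optimum, and that optimum is at least $\phi J^\star$ because $\overline\gamma\ge\gamma$.

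The flexible supply is $\widehat\gamma_t=(1-\phi)\gamma_t-\phi(\overline\gamma_t-\gamma_t)$. So the flexible optimum is at least $((1-\phi)J^\star-\phi\varepsilon)^+$, and Lemma 1(c) gives the result. ∎

### F. Proof of Theorem IV.4

The claims about Procedure 2 follow from Lemma 1(a) and (c).

The lower bound uses a recursive form of the triangular instance. We recall a similar recursion from work on online matching with interval neighborhoods, and claim no novelty for it. The step specific to charging is to encode the two ends of an interval by departures and by rate limits.

*Step 1. The instance.* Fix integers $K,M\ge2$. Take a complete $K$-ary tree of depth $K$, and number its $n=K^K$ leaves from left to right. For a node $v$, let $n_v$ be the number of leaves in its subtree, and let $k(v)$ be the last of them. Give $v$ a block of $M^{k(v)}$ slots, and arrange the blocks in preorder.

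Car $i$ arrives in slot 1, has demand $1$ and rate limit $M^{-i}$, and leaves after the block of leaf $i$. The sessions are fixed and known.

Each internal node independently *cuts* one uniformly random child. A node is *live* if neither it nor an ancestor is cut. The block of a live internal node $v$ has total supply $n_v/K$, and that of a live leaf has total supply $1$. Supply is spread evenly within each block, and all other blocks have none. The forecast treats every node as live.

*Step 2. The optimum.* Each car $i$ is either a live leaf $v$, or lies in the subtree of the cut child of exactly one live node $v$. Give it $M^{-k(v)}\le M^{-i}$ in each slot of the block of $v$. This is feasible and fills every car, so $J^\star=n$.

*Step 3. Causal policies.* During the block of $v$, the cars to the left of its subtree have departed. The cars to its right can take at most $\sum_{i>k(v)}M^{k(v)-i}\le2/M$ in total. There are fewer than $2n$ blocks, so at most $4n/M$ is delivered in this way overall. From now on, count only the energy that a car receives in the blocks of its ancestors and of its own leaf.

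Put $\theta=1-1/K$. Exactly $n\theta^\ell$ cars lie below live nodes of depth $\ell$. For $\ell<K$, let $m_\ell$ be the expected energy that these cars receive from blocks of depth at most $\ell$.

The cut made by a node is independent of whether that node is live, and of everything observed through the end of its block. So in expectation $m_\ell/K$ of this energy goes to the subtrees of the cut children, which receive nothing further. The remaining $\theta m_\ell$ goes to the subtrees of the live children. Thus

$$
m_0\le n/K,\qquad m_{\ell+1}\le\theta m_\ell+n\theta^{\ell+1}/K\quad(\ell+1<K).
$$

By induction, $m_\ell\le n\theta^\ell(\ell+1)/K$. The live leaves receive at most $n\theta^K$ in total. Therefore

$$
\frac{\mathbb E[J]}{n}\le\sum_{\ell=0}^{K-1}\frac{(\ell+1)\theta^\ell}{K^2}+\theta^K+\frac4M=1-\theta^K+\frac4M .
$$

Some supply path does no better than this average. The bound tends to $1-1/e$ as $K,M\to\infty$. ∎

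## References

[1] T. Li and C. Sun, "Out-of-distribution-aware electric vehicle charging," arXiv:2311.05941, 2023.

[2] Z. J. Lee et al., "Adaptive charging networks: A framework for smart electric vehicle charging," *IEEE Trans. Smart Grid*, 2021.

[3] Z. J. Lee, T. Li, and S. H. Low, "ACN-Data: Analysis and applications of an open EV charging dataset," in *ACM e-Energy*, 2019.

[4] E. H. Gerding, V. Robu, S. Stein, D. C. Parkes, A. Rogers, and N. R. Jennings, "Online mechanism design for electric vehicle charging," in *AAMAS*, 2011.

[5] S. Stein, E. H. Gerding, V. Robu, and N. R. Jennings, "A model-based online mechanism with pre-commitment and its application to electric vehicle charging," in *AAMAS*, 2012.

[6] E. Bitar and Y. Xu, "Deadline differentiated pricing of deferrable electric loads," *IEEE Trans. Smart Grid*, 2017.

[7] E. Rigas, E. Gerding, S. Stein, S. Ramchurn, and N. Bassiliades, "Mechanism design for efficient online and offline allocation of electric vehicles to charging stations," arXiv:2007.09715, 2020.

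[8] B. Alinia, M. H. Hajiesmaili, and N. Crespi, "Online EV charging scheduling with on-arrival commitment," *IEEE Trans. Intell. Transp. Syst.*, 2019.

[9] Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor, and J. Yaniv, "Truthful online scheduling with commitments," in *ACM EC*, 2015.

[10] E. H. Gerding, A. Perez-Diaz, H. Aziz, S. Gaspers, A. Marcu, N. Mattei, and T. Walsh, "Fair online allocation of perishable goods and its application to electric vehicle charging," in *IJCAI*, 2019.

[11] A. Bogomolnaia and H. Moulin, "Random matching under dichotomous preferences," *Econometrica*, 2004.

[12] M. Babaioff, T. Ezra, and U. Feige, "Fair and truthful mechanisms for dichotomous valuations," in *AAAI*, 2021.

[13] F. Glover, "Maximum matching in a convex bipartite graph," *Naval Res. Logist. Quart.*, 1967.

[14] A. Subramanian, M. J. Garcia, D. S. Callaway, K. Poolla, and P. Varaiya, "Real-time scheduling of distributed resources," *IEEE Trans. Smart Grid*, 2013.

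[15] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for electric vehicle charging: Online decision and performance analysis with resource augmentation," *IEEE Trans. Smart Grid*, 2022.

[16] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *STOC*, 1990.

[17] S. Albers and S. Schubert, "Optimal algorithms for online b-matching with variable vertex capacities," in *APPROX*, 2021.

[18] D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin, "The online submodular assignment problem," in *FOCS*, 2024.

[19] M. Purohit, Z. Svitkina, and R. Kumar, "Improving online algorithms via ML predictions," in *NeurIPS*, 2018.

[20] T. Li, Y. Lin, S. Ren, and A. Wierman, "Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions," in *NeurIPS*, 2023.

[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
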